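\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cJ}{\mathcal J}
\newcommand{\Zer}{\mathrm Z}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\Aut}{Aut}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Computing points of convex semi-algebraic sets\\ over all subfields of the reals at once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\cS\subset\R^k$ be a convex set defined by a quantifier-free formula in $s$ integer polynomials of degree at most $D\ge2$ and coefficient bit length at most $\sigma$. Safey El Din and Zhi decide whether $\cS$ has a rational point in $\sigma^{O(1)}(sD)^{O(k^3)}$ bit operations. We solve the same problem for all subfields of $\R$ simultaneously, at a lower cost. There are finitely many number fields, of degree at most $k^{2k^2}D^k$, such that $\cS$ has a point over $K\subset\R$ exactly when $K$ contains one of them. We compute these fields, with a point of $\cS$ over each, deterministically in $\sigma^{O(1)}k^{O(k^2)}(sD)^{O(k)}$ bit operations. This gives a point of least algebraic degree, and a rational point of bit length $\sigma D^{O(k)}$ whenever $\cS$ has a rational point. The exponent of $D$ in the degree bound is optimal. As an application, we determine all formally real number fields over which a given integer polynomial is a sum of squares.
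\end{abstract}

\section{Introduction}

\paragraph*{Motivation and problem statement.}
The representations of a polynomial $f\in\Q[X_1,\dots,X_n]$ as a sum of squares are governed by its positive semidefinite Gram matrices, which form a convex semi-algebraic set \cite{PW}. Sturmfels asked whether a real representation forces a rational one. Hillar \cite{Hillar} proved that a representation over a totally real number field does. Scheiderer \cite{Scheiderer} found counterexamples in general, and Laplagne \cite{Laplagne} found one that is a sum of squares over a cubic field.

A search for rational points in a convex set may therefore fail even in this basic application. One then wants to know which irrational numbers are needed.

\begin{problem}\label{pb}
Given a convex semi-algebraic set $\cS\subset\R^k$ defined over $\Q$, determine all subfields $K\subset\R$ with $\cS\cap K^k\ne\emptyset$. In particular, find $y\in\cS$ minimizing $[\Q(y):\Q]$.
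\end{problem}

Call $K$ a \emph{minimal field} of $\cS$ if $\cS$ has a point over $K$ and none over a proper subfield. Without convexity there may be infinitely many minimal fields. For instance, the circle $Y_1^2+Y_2^2=3$ has no rational point, but has points over infinitely many real quadratic fields.

\paragraph*{Main result.}
All constants in $O(\cdot)$ are absolute. Convexity is assumed and is not tested. Evaluating the input formula on a given sign vector counts as one operation; otherwise the running times are to be multiplied by the cost of this evaluation.

\begin{theorem}\label{thm:main}
Let $\cP=\{h_1,\dots,h_s\}\subset\Z[Y_1,\dots,Y_k]$ consist of polynomials of degree at most $D\ge2$, with coefficients of bit length at most $\sigma$. Let $\Phi$ be a quantifier-free $\cP$-formula defining a convex set $\cS\subset\R^k$.
\begin{enumerate}
\item The set $\cS$ has finitely many minimal fields, each of degree at most $k^{2k^2}D^k$ over $\Q$. A subfield $K\subset\R$ satisfies $\cS\cap K^k\ne\emptyset$ if and only if it contains one of them.
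\item A deterministic algorithm computes all minimal fields, and a point of $\cS$ over each, within
\[\sigma^{O(1)}\,k^{O(k^2)}\,(sD)^{O(k)}\]
bit operations. If $\cS\neq\emptyset$, one of these points has the least algebraic degree among all points of $\cS$.
\item If $\cS\cap\Q^k\ne\emptyset$, the output is a single rational point, of bit length $\sigma D^{O(k)}$.
\end{enumerate}
\end{theorem}

For fixed $k$, a convex set can have $\Omega(D^{k-1})$ minimal fields of degree $\Omega(D^k)$ (Proposition~\ref{prop:lower}). So the exponent of $D$ is exact in the degree bound, and optimal up to a constant factor in the running time. We do not know whether the factor $k^{O(k^2)}$ is necessary for Problem~\ref{pb}.

\begin{corollary}\label{cor:main}
Let a convex set $\cS\subset\R^k$ be defined by a prenex formula with quantifier blocks of sizes $n_1,\dots,n_\omega$, and let $s,D,\sigma$ be as above. Put $\Pi=\prod_iO(n_i)$. Its minimal fields, with a point over each, can be computed within $\sigma^{O(1)}k^{O(k^2)}(sD)^{k^2\Pi}$ bit operations. If $\cS$ has a rational point, the one returned has bit length $\sigma D^{k\Pi}$.
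\end{corollary}

The proof rests on two properties of the affine span $L$ of $\cS\cap K^k$, both uniform in $K$. First, consider an algebraic set over $\Q$ that contains $L$ and satisfies the input equations valid on $L$. If it is smooth at a point of $L$, then $L$ is one of its irreducible components. Hence all the spaces $L$ can be found by descending into singular loci, with no knowledge of $K$. Second, $L$ has height $\sigma D^{O(k)}$. This lets us shorten the equations by lattice reduction after each step of the descent without losing any $L$.

\paragraph*{Prior works.}
The closest result is Theorem~1.1 of Safey El Din and Zhi \cite{SZ}, which builds on the work of Khachiyan and Porkolab on integer points \cite{KP}. It treats $K=\Q$ in $\sigma^{O(1)}(sD)^{O(k^3)}$ bit operations, with output of bit length $\sigma D^{O(k^3)}$. To our knowledge these are the best published bounds for general convex sets, and Theorem~\ref{thm:main} improves both. Our height estimate follows the descent of \cite{SZ} from an algebraic subspace to its rational part, but charges each step only for the codimension it gains.

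For linear matrix inequalities, Guo, Safey El Din and Zhi \cite{GSZ} find rational solutions with a bound governed by the matrix size, which can be better than ours when there are many variables. Henrion, Naldi and Safey El Din \cite{HNS} find an algebraic solution of least rank under genericity assumptions. We know of no earlier finiteness theorem or algorithm for Problem~\ref{pb}.

Chistov \cite{Ch3,Ch4} constructed smooth covers of algebraic sets with $C(k)D^k$ pieces, where $C(k)$ depends only on $k$. Our descent is in the same spirit, and we use two of his algorithms \cite{Ch1,Ch2} as subroutines. We also borrow three standard devices: the deformation of critical equations \cite{BPR}, the use of vanishing theorems to obtain equations of low degree \cite{Laz}, and the linear independence argument for counting zero patterns \cite{RBG}.

\paragraph*{Structure of the paper.}
Section~\ref{sec:prelim} collects tools that do not involve convexity. Section~\ref{sec:algo} gives the algorithm and proves it correct. Section~\ref{sec:complexity} bounds its cost and gives the lower bound. Section~\ref{sec:sos} treats sums of squares.

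\section{Preliminaries}\label{sec:prelim}

Let $\cR_d$ be the space of polynomials of degree at most $d$ in $\Q[Y_1,\dots,Y_k]$. Orthogonal complements in $\cR_d$ refer to the monomial basis. A rational vector space is given by a basis of integer vectors, and its \emph{size} is the largest bit length of an entry. We write $\Zer(V)\subset\C^k$ for the zero set of $V\subset\cR_d$, and $I_d(E)$ for the space of elements of $\cR_d$ vanishing on $E\subset\C^k$. A \emph{component} is an irreducible component over $\C$. By B\'ezout's inequality, $\Zer(V)$ has at most $d^k$ components. Smoothness always refers to the reduced structure.

An affine subspace $M\subset\C^k$ of dimension $m\geq 0$ projects bijectively onto some $m$ coordinates. We call the inverse map $\phi:\C^m\to M$ a \emph{chart}. Its coefficients generate a field $\Q(M)$ that does not depend on the chart. The fixed field of $\Aut(\C/K)$ is $K$, so $\Q(M)\subset K$ if and only if this group stabilizes $M$.

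\subsection{Computing points and short vectors}

A tuple of algebraic numbers is encoded by a primitive element, given by its dense minimal polynomial and an isolating region, and by the expressions of the entries in that element. Arithmetic, signs, generated subfields, and the compositum or inclusion of two fields are computable in polynomial time.

\begin{proposition}[{\cite[Sections 3 and 4.1]{BPR}; see also \cite[Section 2]{SZ}}]\label{prop:sample}
Given $s$ integer polynomials in $k$ variables, of degree at most $d\ge2$ and bit length at most $\beta$, one can list their $(sd)^{O(k)}$ sign vectors on $\R^k$, each with a real algebraic point realizing it, in $\beta^{O(1)}(sd)^{O(k)}$ bit operations. For a sign vector without zeros, the point can be taken rational, of bit length $\beta d^{O(k)}$.
\end{proposition}

\begin{proposition}[Chistov \cite{Ch1,Ch2}]\label{prop:chistov}
Let $X\subset\PP^k$ be given by rational forms of degree less than $d$. In deterministic time polynomial in $d^k$ and the input size, one can
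\begin{enumerate}
\item[(a)] compute smooth points of $X$, at least one on each component, with their tangent spaces;
\item[(b)] decide whether two given algebraic points of $X$ lie on a common component.
\end{enumerate}
\end{proposition}

\begin{lemma}\label{lem:short}
Given a subspace $W\subset\Q^N$ and an integer $B\geq1$, one can compute a subspace ${\sf Short}(W,B)\subset W$ of size $B+O(N)$ that contains every integer vector of $W$ of size at most $B$. The time is polynomial in $N$, $B$ and the size of $W$.
\end{lemma}

\begin{proof}
Compute an LLL-reduced basis $(b_i)$ of $W\cap\Z^N$, with Gram--Schmidt vectors $b_i^*$ \cite{LLL}. Put $R=2^BN$. Let $t$ be the last index with $|b_t^*|\le R$, or $0$ if there is none, and return the span of $b_1,\dots,b_t$. A lattice vector whose last nonzero coordinate has index $i>t$ has norm at least $|b_i^*|>R$. For $i\le t$, reducedness gives $|b_i|\le2^{N/2}|b_t^*|\le 2^{N/2}R$.
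\end{proof}

\subsection{Heights}

For a tuple $a$ of algebraic numbers, let $\hgt(a)$ be the absolute logarithmic Weil height of the projective point $(1:a)$. The height of a polynomial or an affine map is that of its tuple of coefficients. We use the following facts \cite[Chapter 1]{BG}. The \emph{norm} of an integer polynomial is the sum of the absolute values of its coefficients.
\begin{enumerate}
\item[(H1)] Height is invariant under $\Aut(\C)$ and vanishes on roots of unity, and $\hgt(a)\le\hgt(a,b)\le\hgt(a)+\hgt(b)$. A rational tuple written over its least common denominator has bit length $O(\hgt(a)+1)$.
\item[(H2)] If $P_0,\dots,P_n$ are integer polynomials of degree at most $\delta$ and norm at most $\Lambda$, and $P_0(a)\ne0$, then the tuple $(P_i(a)/P_0(a))_i$ has height at most $\delta\hgt(a)+\log\Lambda$.
\item[(H3)] (Gelfond) If $f$ has a coefficient equal to $1$ and divides a nonzero polynomial $R$ in $n$ variables with algebraic coefficients, then $f$ has algebraic coefficients and $\hgt(f)\le\hgt(R)+n\deg R$.
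\end{enumerate}

\begin{lemma}\label{lem:ideal}
Let $d\ge2$ and $\eta\ge1$. If the algebraic points of height at most $\eta$ are Zariski dense in $E\subset\C^k$, then $I_d(E)$ and $I_d(E)^\perp$ have bases of size $\eta d^{O(k)}$.
\end{lemma}

\begin{proof}
Put $N=\dim\cR_d$. Consider the vectors $(x^\alpha)_{|\alpha|\le d}$, where $x$ ranges over these points and their conjugates. Choose among them a basis of their complex span. The span is stable under $\Aut(\C)$, so the reduced row echelon form of this basis is rational. Its row space over $\Q$ is $I_d(E)^\perp$ and its kernel is $I_d(E)$. Its entries are quotients of minors by one common minor. By (H1) and (H2) they have joint height at most $N^2d\eta+\log N!$. Both bases can be read off from them.
\end{proof}

In the next lemma it is essential that the exponent depends on $c$ only.

\begin{lemma}\label{lem:isolated}
Let $d\ge2$, $c\ge1$ and $m\ge0$. Let $Q(U,Y)$ have real algebraic coefficients and degree at most $2d$, and be nonnegative on $\R^m\times\R^c$. Let $\ell:\R^m\to\R^c$ be affine. Suppose that $\ell(u)$ is an isolated real zero of $Q(u,\cdot)$ for every $u$ in a nonempty open set. Then $\ell$ has algebraic coefficients and
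\[\hgt(\ell)\le d^{O(c)}(\hgt(Q)+m+1).\]
\end{lemma}

\begin{proof}
At first, regard the $\nu\le2^{m+c+2d}$ coefficients of $Q$ as indeterminates $a$. With a new variable $t$, consider the relations
\begin{equation}\label{eq:crit}
Y_i^{2d+1}=-t\,\partial Q/\partial Y_i\qquad(1\le i\le c).
\end{equation}
Let $\mathcal B$ be the set of the $n=(2d+1)^c$ monomials in $Y$ with all exponents at most $2d$. Rewriting a monomial outside $\mathcal B$ by \eqref{eq:crit} lowers its degree in $Y$ by at least $2$. Fix $j$. For $\mu\in\mathcal B$, at most $dc$ rounds of rewriting express $Y_j\mu$ as a combination of $\mathcal B$. The coefficients form an $n\times n$ matrix $A_j$ over $\Z[a,U,t]$. Its entries have degree at most $dc$ in $a$, degree at most $2d^2c$ in $U$, and norm at most $(2d\nu)^{dc}$.

Now give $a$ its value and put $\chi(U,t,T)=\det(T\,\mathrm{Id}-A_j)$. This polynomial is monic in $T$, hence nonzero. If $(u,t,y)$ satisfies \eqref{eq:crit}, then $(\mu(y))_{\mu\in\mathcal B}$ is an eigenvector of $A_j(u,t)$ for the eigenvalue $y_j$, so $\chi(u,t,y_j)=0$. Let $R(U,T)\ne0$ be the leading coefficient of $\chi$ in $t$. The bounds above and (H2) give
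\[\deg R\le d^{O(c)},\qquad \hgt(R)\le d^{O(c)}(\hgt(Q)+m+1).\]

Take $u$ in the given open set, and a closed ball around $\ell(u)$ containing no other zero of $Q(u,\cdot)$. For $t>0$, let $y(t)$ minimize
\[Q(u,y)+\frac1{(2d+2)t}\sum_iy_i^{2d+2}\]
on this ball. As $t\to\infty$ we have $Q(u,y(t))\to0$, so $y(t)\to\ell(u)$. For large $t$ the minimizer is thus interior and satisfies \eqref{eq:crit}. Divide $\chi(u,t,y_j(t))=0$ by the leading power of $t$ and pass to the limit. This gives $R(u,\ell_j(u))=0$.

Hence $T-\ell_j(U)$ divides $R$. Apply (H3) and sum over $j$.
\end{proof}

\subsection{Equations of components}

\begin{proposition}\label{prop:components}
Let $e\ge2$ and let $V\subset\cR_e$ have size at most $\beta$. In $\beta^{O(1)}e^{O(k)}$ bit operations, a function ${\sf Components}(V,e)$ computes, for each component $C$ of $\Zer(V)$, its dimension, the space $I_e(C)$, and a possibly empty affine subspace $M_C$ with algebraic coefficients. If $C$ is an affine subspace, then $M_C=C$.
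\end{proposition}

\begin{proof}
\emph{A bound for $I_e(C)$.} We may assume $r=\dim C<k$. Choose $r$ coordinates that are algebraically independent on $C$. For $u$ in a dense Zariski open subset of $\C^r$, the fibre of $C$ over $u$ is finite, nonempty and disjoint from the other components. Let $u$ range over the tuples of roots of unity in this subset. The points $(u,y)$ of these fibres are Zariski dense in $C$.

For each of them, $(\operatorname{Re}y,\operatorname{Im}y)$ is an isolated real zero of $\sum_f|f(u,Y'+iY'')|^2$, where $f$ runs over the basis of $V$. This polynomial has height $O(\beta+k+e)$ by (H1) and (H2). Lemma~\ref{lem:isolated} with $m=0$ gives $\hgt(u,y)\le\beta e^{O(k)}$. By Lemma~\ref{lem:ideal}, $I_e(C)$ has a basis of size at most $B_0=\beta e^{O(k)}$.

\emph{A vanishing test.} Homogenize the basis of $V$ with a variable $Y_0$, obtaining $X\subset\PP^k$. Proposition~\ref{prop:chistov} gives one smooth point $p$ of $X$ on each component $\overline C$. The tangent space at $p$ gives the dimension, and we let $M_C$ be its affine part.

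Given $f\in\cR_e$, put $g=Y_0^{e+1}f(Y/Y_0)$. Define $X'\subset\PP^{k+1}$ by the equations of $X$ and $T(T^{e+1}-g)=0$, and identify $X$ with $X'\cap\{T=0\}$. Suppose $g$ does not vanish identically on $\overline C$. Then $\overline C$ is a component of $X'$. The equation $T^{e+1}=g$ cuts the cone over $\overline C$ in a subset of $X'$ of pure dimension $\dim\overline C$. This subset contains $\overline C\cap\{g=0\}$ but not $\overline C$. So every point of $\overline C\cap\{g=0\}$ lies on a second component of $X'$ and is singular.

Consequently, Proposition~\ref{prop:chistov}(a) applied to $X'$ returns a point $q\in\overline C$ with $g(q)\ne0$. We can recognize such a point by applying (b) to $p$ and $q$ in $X$, because $p$ lies on only one component. Thus we either find an affine point $q\in\overline C$ with $f(q)\ne0$, or learn that there is none. Taking $f=1$ detects the components at infinity, which we discard.

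\emph{Computing $I_e(C)$.} Start with $W=\cR_e$. While some basis element of $W$ is nonzero at a point $q\in C$ found by the test, replace $W$ by
\[{\sf Short}(\{f\in W:f(q)=0\},B_0).\]
Each replacement lowers $\dim W$, preserves $I_e(C)\subset W$, and leaves a basis of size $\beta e^{O(k)}$. After at most $\dim\cR_e$ replacements we have $W=I_e(C)$.
\end{proof}

The \emph{rank} of a space $W$ of polynomials at a point $x$ is the dimension of the complex span of $\{df(x):f\in W\}$. Its rank on an irreducible set is the maximum over that set.

\begin{lemma}\label{lem:rank}
Let $V\subset\cR_d$, and let $E$ be a nonempty union of components of $\Zer(V)$ that is stable under $\Aut(\C)$. Then $I_{kd}(E)$ has rank $k-\dim C$ on at least one component $C$ of $E$.
\end{lemma}

\begin{proof}
The case $V=0$ is trivial. Otherwise, let $\mathfrak a$ be the ideal sheaf on $\PP^k$ generated by the degree $d$ homogenizations of $V$. Take a log resolution $\pi$ of $\mathfrak a$. Let $\sum a_iH_i$ be the divisor defined by the pullback of $\mathfrak a$, and let $\sum b_iH_i$ be the relative canonical divisor. For rational $\lambda>0$, the multiplier ideal $\cJ(\mathfrak a^\lambda)$ is defined locally by the conditions
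\[\operatorname{ord}_{H_i}(f)\ge\lfloor\lambda a_i\rfloor-b_i.\]
Nadel's vanishing theorem \cite[Section 9.4]{Laz} states here that
\begin{equation}\label{eq:nadel}
H^q(\PP^k,\cJ(\mathfrak a^\lambda)(n))=0\quad\text{if }q>0\text{ and }n+k+1>\lambda d.
\end{equation}

For a component $C$ of $E$, put $\lambda_C=\min\{(b_i+1)/a_i:\pi(H_i)=\overline C\}$. This is the log canonical threshold of $\mathfrak a$ at the generic point of $C$. Since $\mathfrak a$ vanishes on $C$, it is at most $k-\dim C$. Choose $C$ with $\lambda_C$ largest, and put $\lambda=\lambda_C$ and $\cJ=\cJ(\mathfrak a^\lambda)$.

Over each component of $E$ there is an $H_i$ with $\lfloor\lambda a_i\rfloor-b_i\ge1$. Hence $\cJ$ vanishes on $E$. Near a general point of $C$, only the $H_i$ with image $\overline C$ impose conditions, and they all have $\lfloor\lambda a_i\rfloor-b_i\le1$. So near such a point $\cJ$ is the ideal of $C$.

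Since $\lambda\le k$, \eqref{eq:nadel} gives $H^q(\cJ(kd-q))=0$ for $1\le q\le k$. By Mumford's regularity theorem \cite[Section 1.8]{Laz}, these vanishings imply that $\cJ(kd)$ is globally generated. Thus complex polynomials of degree at most $kd$ vanishing on $E$ generate the ideal of $C$ at a general point. As $E$ is stable under $\Aut(\C)$, these polynomials lie in the complex span of $I_{kd}(E)$.
\end{proof}

\section{Algorithm and correctness}\label{sec:algo}

\subsection{Description of the algorithm}

For a space $W$ of polynomials, let $J_\rho(W)$ be the span of the $\rho\times\rho$ Jacobian minors of all $\rho$-tuples in $W$, with $J_0(W)=\Q$ and $J_{k+1}(W)=0$. Its zero set is the locus where $W$ has rank less than $\rho$. Let $\mathrm{sq}(W)$ be the sum of the squares of the given basis of $W$. We need two more functions.
\begin{itemize}
\item ${\sf Chain}(V,d)$, for $V\subset\cR_d$, starts from $E_0=\Zer(V)$. It puts $V_i=I_{kd}(E_i)$ and lets $E_{i+1}$ be the union of the components $C$ of $E_i$ on which $V_i$ has rank less than $k-\dim C$. Each $E_i$ is stable under $\Aut(\C)$. By Lemma~\ref{lem:rank}, the $E_i$ decrease strictly until $E_t=\emptyset$, with $t\le d^k$. The output is the chain
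\[V\subset V_0\subset V_1\subset\dots\subset V_t=\cR_{kd}.\]
\item Call a nonempty affine subspace $M\subset\C^k$ \emph{filled} if it is the affine span of $\cS\cap M$. When $\Q(M)$ is a real number field, ${\sf Point}(M)$ decides whether $M$ is filled. If so, it returns a point of $\cS\cap M$ over $\Q(M)$. It is implemented in Lemma~\ref{lem:point}.
\end{itemize}

Put $d_j=k^{2j}D$, $\Delta=d_k$ and $B=\sigma\Delta^{\kappa k}$, where $\kappa$ is the absolute constant fixed in Corollary~\ref{cor:B}. The algorithm builds a forest. A node at depth $j$ is a pair $(V,G)$, where $V\subset\cR_{d_j}$ is a subspace and $G$ is a polynomial.

\medskip\noindent{\sf FindMinimalFields}$(\Phi)$.
\begin{enumerate}
\item For each sign vector of $\cP$ on $\R^k$, create a root $(V,1)$, where $V$ is spanned by the $h_i$ of sign zero. Let $\cL=\emptyset$.
\item For $j=0,\dots,k$ and each node $(V,G)$ at depth $j$:
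\begin{enumerate}
\item Run ${\sf Components}(V,k^2d_j)$. Add to $\cL$ every nonempty $M_C$ for which $\Q(M_C)$ is real and has degree at most $\Delta^k$.
\item If $j<k$, compute $(V_0,\dots,V_t)={\sf Chain}(V,d_j)$. For $0\le i<t$ and $0\le\rho\le k$, put
\begin{align*}
V'&={\sf Short}\big((V_i+J_{\rho+1}(V_i))^\perp,B\big)^\perp,\\
G'&=G\cdot\mathrm{sq}(V_{i+1})\cdot\mathrm{sq}(J_\rho(V_i)),
\end{align*}
with complements taken in $\cR_{d_{j+1}}$. If $G'$ is nonzero at some real point of $\Zer(V')$, create the child $(V',G')$ with label $(i,\rho)$.
\end{enumerate}
\item Run ${\sf Point}(M)$ for every $M\in\cL$.
\item Among the points $y$ obtained, keep those for which $\Q(y)$ is minimal under inclusion. Return one point for each such field, taking a shortest one if the field is $\Q$.
\end{enumerate}

Note that in Step 2(b) we always have
\begin{equation}\label{eq:incl}
V\subset V_i+J_{\rho+1}(V_i)\subset V'.
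\end{equation}

\begin{proposition}\label{prop:correct}
The fields generated by the returned points are exactly the minimal fields of $\cS$. Each has degree at most $\Delta^k$, and every subfield of $\R$ over which $\cS$ has a point contains one of them.
\end{proposition}

\subsection{Proof of correctness}

With Section~\ref{sec:sos} in view, we allow several real embeddings of a field. A \emph{frame} $(K,\Sigma)$ consists of a subfield $K\subset\R$ and a finite set $\Sigma\subset\Aut(\C)$ containing the identity, whose elements restrict to distinct embeddings $K\to\R$. Put
\[\cS(K,\Sigma)=\{x\in K^k:\gamma x\in\cS\text{ for all }\gamma\in\Sigma\}.\]
If this set is nonempty, its complex affine span $L$ is the \emph{hull} of the frame. Theorem~\ref{thm:main} needs only $\Sigma=\{\mathrm{id}\}$.

Clearly $\Q(L)\subset K$ and $L$ is filled. The set $\cS(K,\Sigma)$ is closed under rational convex combinations, so it is Zariski dense in $L$.

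\subsection*{Properties of hulls.}

\begin{lemma}\label{lem:filled}
Let $(K,\Sigma)$ be a frame and $M$ a nonempty affine subspace with $\Q(M)\subset K$. Then $M\cap\cS(K,\Sigma)$ spans $M$ if and only if $\gamma M$ is filled for every $\gamma\in\Sigma$.
\end{lemma}

\begin{proof}
For the direct implication, apply $\gamma$ to a spanning set. Conversely, let $\phi$ be a chart of $M$ and $\phi^\gamma$ its conjugate by $\gamma$. By convexity, $\phi^\gamma$ maps some nonempty open set $O_\gamma\subset\R^m$ into $\cS$. Distinct real embeddings define inequivalent absolute values. By weak approximation, the $w\in K^m$ with $\gamma w\in O_\gamma$ for all $\gamma$ are therefore dense in $O_{\rm id}$. Their images under $\phi$ lie in $\cS(K,\Sigma)$ and span $M$.
\end{proof}

For a hull $L$, let $\cP_L$ be the set of $h\in\cP$ that vanish identically on $L$.

\begin{lemma}\label{lem:smooth}
Let $L$ be a hull, and let $X$ be an algebraic set defined over $\Q$ with $L\subset X\subset\Zer(\cP_L)$. If $X$ is smooth at some point of $L$, then $L$ is a component of $X$.
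\end{lemma}

\begin{proof}
Let $L$ be the hull of $(K,\Sigma)$. By density, choose $x\in\cS(K,\Sigma)$ at which $X$ is smooth and no element of $\cP\setminus\cP_L$ vanishes. Let $C$ be the unique component of $X$ through $x$, and let $M$ be its affine span. Then $L\subset C\subset M$. The group $\Aut(\C/K)$ fixes $x$ and permutes the components of $X$. It therefore stabilizes $C$ and $M$, so $\Q(M)\subset K$.

Let $\gamma\in\Sigma$. The point $\gamma x\in\cS$ is a smooth real point of $X$, lying on $\gamma C$. By the implicit function theorem, the real points of $X$ in any small neighbourhood of $\gamma x$ are Zariski dense in $\gamma C$. At these points the elements of $\cP_L$ vanish, and the other elements of $\cP$ have the same signs as at $\gamma x$. So these points lie in $\cS$, and $\gamma M$ is filled.

Lemma~\ref{lem:filled} now gives $M\subset L$. Hence $L=C$.
\end{proof}

\begin{lemma}\label{lem:height}
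Every chart of every hull has algebraic coefficients and height $\sigma D^{O(k)}$.
\end{lemma}

\begin{proof}
Let $L$ be the hull of $(K,\Sigma)$. We construct a decreasing sequence of affine subspaces $M\supset L$, each with a chart $\phi:\C^m\to M$ over $K\cap\overline\Q$. We start with $M=\C^k$ and keep track of $\eta=\hgt(\phi)+\sigma+k$.

If every $\gamma M$ is filled, then $M=L$ by Lemma~\ref{lem:filled}, and we stop. Otherwise choose $\gamma\in\Sigma$ with $\gamma M$ not filled. The nonempty convex set $\cS'=\{w\in\R^m:\phi^\gamma(w)\in\cS\}$ spans a real affine subspace $A$ of codimension $c\ge1$. After permuting coordinates, write $w=(u,y)$ and $A=\{y=\ell(u)\}$, with $y\in\R^c$.

\emph{The height of $A$.} Put $g_i=h_i\circ\phi^\gamma$. Among the $g_i$ that vanish on $A$, choose a maximal linearly independent family, and let $Q$ be the sum of their squares. The family has at most $2^{k+D}$ members, so (H2) gives $\hgt(Q)=O(D\eta)$.

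Choose $w_0$ in the relative interior of $\cS'$ at which every $g_i$ not vanishing on $A$ is nonzero. A real zero of $Q$ close to $w_0$ gives all the $g_i$ the same signs as $w_0$ does. It therefore lies in $\cS'\subset A$. Thus the real zero set of $Q$ coincides with $A$ near $w_0$. By Lemma~\ref{lem:isolated}, $\ell$ is algebraic and $\hgt(\ell)\le D^{O(c)}\eta$.

\emph{Descent to $K$.} A point of $\cS(K,\Sigma)$ has the form $\phi(w)$ with $w\in K^m$ and $\gamma w\in A$. So $w$ satisfies the equations $y=\ell^{\gamma^{-1}}(u)$, and also all their conjugates under $\Aut(\C/K)$. Let $A'\subset\C^m$ be the solution set of all these equations. Then $L\subset\phi(A')$ and $\Q(A')\subset K\cap\overline\Q$, and $A'$ has codimension $c'\ge c$.

Some $c'$ of the equations define $A'$, and each has height at most $\hgt(\ell)$. By Cramer's rule and (H2), $A'$ has a chart $\psi$ with
\begin{align*}
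\hgt(\psi)&\le c'^2\hgt(\ell)+\log c'!,\\
\hgt(\phi\circ\psi)&\le2\hgt(\phi)+2\hgt(\psi)+\log(k+1).
\end{align*}
Replace $M$ by $\phi(A')$ and $\phi$ by $\phi\circ\psi$. The dimension drops by $c'$, and $\eta$ is multiplied by at most $D^{O(c')}$.

The drops add up to at most $k$. So $L$ has a chart of height $(\sigma+k)D^{O(k)}=\sigma D^{O(k)}$. Cramer's rule and (H2) give a bound of the same form for its other charts.
\end{proof}

\begin{corollary}\label{cor:B}
There is an absolute integer $\kappa$ such that, for every hull $L$ and $2\le d\le\Delta$, the space $I_d(L)^\perp$ has a basis of size at most $B=\sigma\Delta^{\kappa k}$. If a subspace $W\subset\cR_d$ vanishes on $L$, then so does ${\sf Short}(W^\perp,B)^\perp$.
\end{corollary}

\begin{proof}
The images of tuples of roots of unity under a chart are Zariski dense in $L$ and have height $\sigma D^{O(k)}$. The first claim follows from Lemma~\ref{lem:ideal}. If $W\subset I_d(L)$, this basis lies in $W^\perp$. Hence $I_d(L)^\perp\subset{\sf Short}(W^\perp,B)$, which is the second claim.
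\end{proof}

\subsection*{The descent finds every hull.}

\begin{lemma}\label{lem:found}
Every hull belongs to $\cL$.
\end{lemma}

\begin{proof}
Let $L$ be a hull. Say that a node $(V,G)$ \emph{carries} $L$ if $L\subset\Zer(V)\subset\Zer(\cP_L)$ and $G$ does not vanish identically on $L$. The sign vector of a general real point of $L$ gives a root that carries $L$. For a node carrying $L$, let $\delta(V)$ be the largest dimension of a component of $\Zer(V)$ containing $L$.

Suppose that $(V,G)$ carries $L$, has depth less than $k$, and that $L$ is not a component of $\Zer(V)$. We find a child that carries $L$ and has smaller $\delta$.

Let $i$ be the last index such that $V_i$ vanishes on $L$. It exists, and $i<t$. Let $\rho$ be the rank of $V_i$ on $L$, and consider the pair $(V',G')$ with label $(i,\rho)$. Both $V_i$ and $J_{\rho+1}(V_i)$ vanish on $L$. By Corollary~\ref{cor:B}, so does $V'$. None of $G$, $V_{i+1}$ and $J_\rho(V_i)$ vanishes identically on $L$, so $G'$ is nonzero at a general real point of $L$. The child is therefore created, and it carries $L$ by \eqref{eq:incl}.

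To prove $\delta(V')<\delta(V)$, it suffices to show that no component $C\supset L$ of $\Zer(V)$ is contained in $\Zer(V')$. Suppose that $C$ is such a component. Since $V_{i+1}$ does not vanish on $L$, we have $C\not\subset E_{i+1}$. So {\sf Chain} removed $C$ at some stage $i'\le i$. As $V_{i'}\subset V_i$, the rank of $V_i$ on $C$ is at least $k-\dim C$. But $J_{\rho+1}(V_i)$ vanishes on $C$ by \eqref{eq:incl}. Hence $\rho\ge k-\dim C$.

Take $x\in L$ where $V_i$ has rank $\rho$. Near $x$, some $\rho$ elements of $V_i$ define a complex manifold of dimension $k-\rho\le\dim C$. Locally it contains $\Zer(V_i)$, which contains $C$. The three sets therefore coincide near $x$, and $\Zer(V_i)$ is smooth at $x$. By Lemma~\ref{lem:smooth}, $L$ is a component of $\Zer(V_i)$. Since $L\subset C\subset\Zer(V_i)$, we get $L=C$, contrary to our assumption.

At the root $\delta\le k$, and $\delta>0$ as long as $L$ is not a component. So $L$ is a component of $\Zer(V)$ for some node of depth at most $k$. All conjugates of $L$ are then components of $\Zer(V)$ too. B\'ezout's inequality gives $[\Q(L):\Q]\le\Delta^k$, and Step 2(a) adds $L$ to $\cL$.
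\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:correct}]
Suppose $\cS\cap K^k\ne\emptyset$, and let $L$ be the hull of $(K,\{\mathrm{id}\})$. It is filled and belongs to $\cL$. So Step 3 produces $y\in\cS$ with
\[\Q(y)\subset\Q(L)\subset K.\]
Thus every field over which $\cS$ has a point contains one of the finitely many fields $\Q(y)$ from Step 3. Since $\cS$ has a point over each of these, the minimal ones among them are exactly the minimal fields of $\cS$. Their degrees are at most $\Delta^k$ by Step 2(a).
\end{proof}

\section{Complexity}\label{sec:complexity}

\begin{proposition}\label{prop:cost}
{\sf FindMinimalFields} uses $\sigma^{O(1)}(s\Delta)^{O(k)}$ bit operations. If $\cS$ has a rational point, the returned point has bit length $\sigma D^{O(k)}$.
\end{proposition}

Multiplying the numbers of children along a branch would give $\Delta^{O(k^2)}$ nodes. The polynomials $G$ yield a much better bound.

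\begin{lemma}\label{lem:nodes}
Each tree of the forest has $\Delta^{O(k)}$ nodes.
\end{lemma}

\begin{proof}
Order the children of a node by increasing $i$, and then by decreasing $\rho$. Let $(V',G')$ precede its sibling $(V'',G'')$, with labels $(i',\rho')$ and $(i'',\rho'')$. If $i'<i''$, then $V_{i'+1}\subset V_{i''}\subset V''$. If $i'=i''$, then $V_{i'}$ has rank at most $\rho''<\rho'$ everywhere on $\Zer(V'')$. In both cases $G'$ vanishes on $\Zer(V'')$.

Passing to a descendant multiplies $G$ by a polynomial and shrinks $\Zer(V)$. List the nodes $(V^{(a)},G^{(a)})$ of a given depth in lexicographic order, and choose $x_a\in\Zer(V^{(a)})$ with $G^{(a)}(x_a)\ne0$. Then $G^{(a)}(x_b)=0$ for $a<b$, so the $G^{(a)}$ are linearly independent. Their degrees are at most $4(d_1+\dots+d_k)\le4k\Delta$. There are thus at most $(4k\Delta+1)^k=\Delta^{O(k)}$ nodes at each depth.
\end{proof}

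\begin{lemma}\label{lem:nodecost}
Step 2 costs $\sigma^{O(1)}\Delta^{O(k)}$ bit operations per node.
\end{lemma}

\begin{proof}
At a root, $V$ has a basis taken from $\cP$. At any other node, $V$ is the complement of an output of ${\sf Short}(\cdot,B)$. So $V$ has size $\sigma\Delta^{O(k)}$, whatever the depth. Proposition~\ref{prop:components} now bounds Step 2(a).

Each $V_i$ is the intersection of $\cR_{kd_j}$ with some of the spaces $I_{k^2d_j}(C)$, and is found by solving one linear system. To compute $J_\rho(V_i)$, we construct a basis of the span of the differential forms $df_1\wedge\dots\wedge df_\rho$ with $f_1,\dots,f_\rho\in V_i$. Inductively, we select it among the products of the basis for $\rho-1$ with the differentials of the basis of $V_i$. These forms lie in a space of dimension $\Delta^{O(k)}$, and each is a product of at most $k$ differentials of basis elements. Their coefficients span $J_\rho(V_i)$.

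The rank test of {\sf Chain} for a component $C$ is the inclusion $J_{k-\dim C}(V_i)\subset I_{k^2d_j}(C)$. There are at most $(k+1)\Delta^k$ labels. Each $G'$ is a product of at most $2k$ factors of bit length $\sigma^{O(1)}\Delta^{O(k)}$. Finally, the test for creating a child is Proposition~\ref{prop:sample} applied to the two polynomials $\mathrm{sq}(V')$ and $G'$.
\end{proof}

\begin{lemma}\label{lem:point}
For $M\in\cL$, or any real conjugate of such an $M$, ${\sf Point}(M)$ can be performed in $\sigma^{O(1)}(s\Delta)^{O(k)}$ bit operations. If $M$ is a hull and $\Q(M)=\Q$, the output has bit length $\sigma D^{O(k)}$.
\end{lemma}

\begin{proof}
Let $\phi$ be a chart of $M$ and put $g_i=h_i\circ\phi$. Let $\Omega$ be the set of $u\in\R^m$ such that $\phi(u)\in\cS$ and $g_i(u)\ne0$ for every nonzero polynomial $g_i$. This set is open, and it is nonempty exactly when $M$ is filled. It suffices to find a rational $u\in\Omega$ if there is one, and to return $\phi(u)$.

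If $\Q(M)=\Q$, apply Proposition~\ref{prop:sample} to the nonzero $g_i$, after clearing denominators. For a hull, Lemma~\ref{lem:height} gives the stated bit length.

Otherwise let $\Q(M)=\Q(\theta)$, with $\theta$ of degree at most $\Delta^k$. Introduce variables $T_1,\dots,T_k$ subject to $T_{j+1}=T_j^{\Delta+1}$. Writing $n\le\Delta^k$ in base $\Delta+1$ turns $T_1^n$ into a monomial of degree at most $k\Delta$. We use this to express the coefficients of the $g_i$, and to impose $T_1=\theta$ by the minimal polynomial and an isolating interval. With one more variable $R$, consider the conditions
\[\phi(u)\in\cS,\qquad 1+|u|^2\le R,\qquad R\,g_i(u)^2\ge1\ \text{ for all }g_i\ne0.\]
They involve at most $2k+1$ variables and $O(s+k)$ integer polynomials of degree $O(k\Delta)$ and bit length $\sigma^{O(1)}\Delta^{O(k)}$. They are solvable exactly when $\Omega\ne\emptyset$. Proposition~\ref{prop:sample} decides this and finds a solution within the stated time.

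In that solution, $\log R$ is polynomially bounded in the output length. The nonzero $g_i$ have absolute value at least $R^{-1/2}$ at $u$. Their gradients on the unit ball around $u$ are bounded by $(R+1)^D\exp(\sigma^{O(1)}\Delta^{O(k)})$. So rounding $u$ to $\sigma^{O(1)}(s\Delta)^{O(k)}$ binary places preserves all signs and gives a rational point of $\Omega$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cost} and Theorem~\ref{thm:main}]
By Proposition~\ref{prop:sample}, Step 1 creates $(sD)^{O(k)}$ roots within the stated time. By Lemma~\ref{lem:nodes}, the number of nodes and the length of $\cL$ are $(s\Delta)^{O(k)}$. Lemmas~\ref{lem:nodecost} and~\ref{lem:point} bound Steps 2 and 3. Step 4 compares the fields two at a time, each pair in polynomial time.

If $\cS$ has a rational point, then $\Q$ is its only minimal field. The hull of $(\Q,\{\mathrm{id}\})$ lies in $\cL$ and supplies a point of bit length $\sigma D^{O(k)}$. This proves the proposition. Since $\Delta^k=k^{2k^2}D^k$, the theorem follows from it and Proposition~\ref{prop:correct}.
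\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Quantifier elimination \cite[Theorem 1.3.1]{BPR} takes $\sigma^{O(1)}(sD)^{k\Pi}$ bit operations. It gives an equivalent formula with $(sD)^{k\Pi}$ atoms, of degree $D^\Pi$ and bit length $\sigma D^{k\Pi}$. Apply Theorem~\ref{thm:main} to this formula.
\end{proof}

We close the section with the lower bound.

\begin{proposition}\label{prop:lower}
For $k\ge1$ and $N>2k$, there is a convex set in $\R^k$, defined by a quantifier-free formula in $4k$ integer polynomials of degree at most $3kN$, that has $\binom{N-1}{k-1}$ minimal fields of degree $\binom Nk$.
\end{proposition}

\begin{proof}
Take $p\in\Z[T]$ of degree $N$ with real roots $\theta_1,\dots,\theta_N$ and Galois group $S_N$. Such a polynomial exists by the classical construction that prescribes factorizations modulo three primes, combined with weak approximation. After a rational translation, $\theta_1$ is the only positive root. Put
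\[q_y=T^k+y_kT^{k-1}+\dots+y_1,\qquad\cS=\{y\in\R^k:q_y(\theta_1)=0\}.\]
This set is a hyperplane, hence convex.

For $g\in\Z[T]$, let $\epsilon_g(y)$ be the signature of the form $f\mapsto\operatorname{Tr}(gf^2)$ on $\R[T]/(q_y)$. By Hermite's theorem, it is the sum of the signs of $g$ at the distinct real roots of $q_y$. Therefore
\[\epsilon_T+\epsilon_{T^2}-\epsilon_{Tp^2}-\epsilon_{T^2p^2}\]
is twice the number of positive common roots of $p$ and $q_y$. It is nonzero exactly on $\cS$. In the monomial basis, the entries of the four forms are integer polynomials in $y$ of degree at most $2N+2k\le3N$. By Descartes' rule, each signature is determined by the signs of the $k$ non-leading coefficients of the characteristic polynomial. This gives the required formula.

Now $\cS$ has a point over $K$ if and only if $\theta_1$ has degree at most $k$ over $K$. Equivalently, for some $J\ni1$ with $|J|\le k$, the field $K$ contains the coefficient field $F_J$ of $\prod_{j\in J}(T-\theta_j)$. The field $F_J$ is the fixed field of the stabilizer of $J$ in $S_N$, so it has degree $\binom N{|J|}$. The only nonempty proper subsets preserved by this stabilizer are $J$ and its complement. Since $N>2k$, the $F_J$ are pairwise incomparable, so all are minimal. Take those with $|J|=k$.
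\end{proof}

\section{Sums of squares over number fields}\label{sec:sos}

Let $f\in\Z[X_1,\dots,X_n]$ have degree $2d\geq2$ and coefficients of bit length at most $\tau$. Let $v$ be the vector of the $D=\binom{n+d}n$ monomials of degree at most $d$. The symmetric matrices $A$ with $f=v^TAv$ form a rational affine family
\[A(Y)=A_0+Y_1A_1+\dots+Y_kA_k,\qquad k=\binom{D+1}2-\binom{n+2d}n.\]
If $k=0$, we add a dummy variable and take $k=1$. The convex set $\cS=\{y:A(y)\succeq0\}$ is defined by the signs of the coefficients of the characteristic polynomial. These are $D$ polynomials of degree at most $D$ and bit length $\tau D^{O(1)}$; see \cite{PW,SZ}.

Let $K$ be a formally real number field, that is, one with a real embedding. Then $f$ is a sum of squares over $K$ if and only if some $y\in K^k$ satisfies $\gamma y\in\cS$ for \emph{every} real embedding $\gamma$ of $K$. Indeed, the polynomials in a representation have degree at most $d$ and give such a Gram matrix. Conversely, diagonalize $A(y)$ by congruence over $K$. The diagonal entries are nonnegative in all orderings of $K$, so they are sums of squares by Artin's theorem.

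\begin{theorem}\label{thm:sos}
Within $\tau^{O(1)}k^{O(k^2)}D^{O(k)}$ bit operations, one can compute a finite list of pairs $(F,\Theta)$, where $F$ is a number field of degree at most $k^{2k^2}D^k$ and $\Theta$ is a nonempty set of real embeddings of $F$, with the following property. The polynomial $f$ is a sum of squares over a formally real number field $K$ if and only if there are a listed pair $(F,\Theta)$ and an embedding $\iota:F\to K$ such that $\gamma\circ\iota\in\Theta$ for every real embedding $\gamma$ of $K$.
\end{theorem}

\begin{proof}
Compute $\cL$ for $\cS$. For $M\in\cL$, put $F=\Q(M)$, and let $\Theta$ be the set of real embeddings of $F$ that send $M$ to a filled subspace. List $(F,\Theta)$ if $\Theta\ne\emptyset$. The cost follows from Proposition~\ref{prop:cost} and Lemma~\ref{lem:point}.

Given $K$, identify it with a subfield of $\R$. Extend each of its real embeddings to an automorphism of $\C$, extending the inclusion by the identity. This gives a frame $(K,\Sigma)$, and $f$ is a sum of squares over $K$ exactly when $\cS(K,\Sigma)\ne\emptyset$.

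If this set is nonempty, its hull $L$ lies in $\cL$ by Lemma~\ref{lem:found}. Every $\gamma L$ with $\gamma\in\Sigma$ is filled by Lemma~\ref{lem:filled}. So the inclusion $\Q(L)\subset K$ has the required property. Conversely, given $\iota$, apply Lemma~\ref{lem:filled} to the conjugate of $M$ by $\iota$. It yields a point of $\cS(K,\Sigma)$.
\end{proof}

\begin{corollary}
Within the same bound, one can compute the least degree of a formally real number field over which $f$ is a sum of squares, or report that there is none. One can also decide whether $f$ is a sum of squares over some number field of odd degree.
\end{corollary}

\begin{proof}
Call a listed pair \emph{complete} if $\Theta$ contains all real embeddings of $F$. For a complete pair, the least degree of an admissible $K$ is $[F:\Q]$. For any other pair, $K$ must be a proper extension of $\iota F$. Degree $2[F:\Q]$ is then attained by $F(\sqrt a)$, where $a\in F^\times$ is positive exactly at the embeddings in $\Theta$; such an $a$ exists by weak approximation. Take the minimum over the list.

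If $K$ has odd degree, then so do $F$ and $K/\iota F$. Every real embedding of $F$ then extends to a real embedding of $K$, so the pair is complete. Hence a field of odd degree exists if and only if some complete pair has $[F:\Q]$ odd.
\end{proof}

\end{document}
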